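\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,cite}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ex}{\mathcal{E}}

\begin{document}
\title{Timely Status Update in Massive IoT Systems: A Cube-Root Law for Causal Scheduling with Bernoulli Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $N$ terminals with independent Bernoulli packet arrivals that share one error-free slotted uplink. Jiang \emph{et al.} proved that round robin with one-packet buffers (RR-ONE) minimizes the time-average age of information (AoI) to first order when $N$ grows and the arrival rates stay fixed. This paper lets the rates depend on $N$ and studies the minimum AoI over all causal policies. For every $N$ and every vector of rates, an explicit policy is shown to be within $CN^{1/3}$ slots of an explicit lower bound $L\ge N/2$, where $C$ is an absolute constant. When all rates equal $\theta/N$ with $\theta>1$ fixed, the minimum is shown to be
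\[
\frac{N}{2}\Big(1+\frac1{\theta^{2}}\Big)+\kappa\Big(\frac{\theta-1}{\theta^2}\Big)^{2/3}N^{1/3}+o(N^{1/3}),
\]
where $\kappa=0.99619\ldots$ is the mean maximum of a two-sided Brownian motion with parabolic drift. The first term is $L$, so the exponent $1/3$ cannot be lowered. A linear index rule attains both terms. Finally, the worst-case ratio of RR-ONE to the causal optimum is exactly the golden ratio. The two new policies are centralized.
\end{abstract}

\section{Introduction}
A base station in an Internet of Things (IoT) system may track a very large number of sensors through a single wireless channel. The freshness of what it knows about a sensor is measured by the \emph{age of information} (AoI), the time since the newest delivered packet was generated \cite{kaul12}. Packets appear at random times and only one can be sent per slot. The scheduler must therefore weigh how long a terminal has gone without an update against how old its waiting packet is.

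Jiang, Krishnamachari, Zheng, Zhou and Niu \cite{jiang18} studied this problem for $N$ terminals with Bernoulli arrival rates $\lambda_1,\dots,\lambda_N$. With $\mu=\frac1N\sum_n1/\lambda_n$, they showed that the minimum AoI and the AoI of round robin with one-packet buffers (RR-ONE) satisfy
\begin{equation}\label{source}
\max\Big\{\frac{N+1}{2},\,\mu\Big\}\le\bar h_{\rm opt}\le\bar h_{\sf RR}=\mu+\frac{N-1}{2}.
\end{equation}
Their asymptotic optimality theorem follows, because the ratio of the two sides tends to one when $\mu\ll N$ or $\mu\gg N$. If the total traffic is comparable with the capacity of the channel, however, $\mu$ can be of order $N$, and the two sides can differ by a factor of two. This joint regime is singled out as the hardest one in \cite{jiang18itc}.

The contributions of this paper, all for the model of \cite{jiang18} and relative to causal policies, are as follows.
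\begin{itemize}
\item For all $N$ and all rates, the minimum AoI is determined up to $CN^{1/3}$ slots. The policy that achieves this is within a factor $1+O(N^{-2/3})$ of optimal, uniformly in the rates.
\item For equal rates $\theta/N$ with fixed $\theta>1$, the term of order $N^{1/3}$ is found exactly. The converse shows that the Lagrangian relaxation of the problem is not tight at this order. Achievability is proved for a linear index rule.
\item RR-ONE is within a factor $(1+\sqrt5)/2$ of optimal for all $N$ and all rates, and no smaller factor is valid.
\end{itemize}

Section~\ref{sec_model} gives the model and states the results. Sections~\ref{sec_unif}, \ref{sec_sharp} and \ref{sec_rr} prove them, and Section~\ref{sec_cl} concludes. The lemmas are proved in the appendix.

\subsection{Related Work}
Most later work on this problem uses Whittle's relaxation \cite{whittle88}, in which the constraint of one transmission per slot is replaced by a price. Hsu \cite{hsu18} derived the Whittle index for Bernoulli arrivals without buffers. Jiang \emph{et al.} \cite{jiang18itc} solved the priced single-terminal problem with a one-packet buffer, and Sun \emph{et al.} \cite{sun20} extended the index. In these papers the near-optimality of the index policy is supported by simulation. Up to an additive constant, the bound $L$ below is the Lagrangian bound obtained from \cite[Theorem 1]{jiang18itc}, and our potential function is a form of the value function found there. Neither is claimed as new.

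Kadota and Modiano \cite{kadota19} proved a factor-$4$ guarantee for random arrivals in a more general model with weights and unreliable channels. First-order optimality is known for sources that generate packets at will, both with a number of channels proportional to $N$ \cite{maatouk20,kriouile21} and, through fluid limits, with one channel \cite{jiang20}. Chen \emph{et al.} \cite{chen19} thin Bernoulli arrivals according to their age gain in a random access channel. We know of no earlier result for the present model that gives a gap of order $N^{1/3}$ uniformly in the rates, or the second-order term in the joint regime.

Two ideas come from queueing theory. Kim and Randhawa \cite{kim18} showed that queue-dependent prices reduce the cost of variability in a large queue from square-root to cube-root order. Our first policy uses this principle. The additional difficulty here is that admitting a packet changes the value of later packets from the same terminal. Our second policy is analyzed one priority level at a time, as is done for deadline scheduling \cite{doy01}. Brownian motion with parabolic drift is known to describe maxima of random walks with a curved mean \cite{daniels85,janson10} and critical queues with a finite population \cite{bet19}.

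\section{System Model, Problem Formulation and Main Results}\label{sec_model}
In each slot $t=1,2,\dots$, terminal $n$ receives a packet with probability $\lambda_n\in(0,1]$, independently over terminals and slots. The packet has \emph{stamp} $t$ and may be sent in slot $t$ or later. At most one packet is delivered per slot, and a transmission that does not collide always succeeds. Let $u_n(t)$ be the largest stamp delivered from terminal $n$ by the end of slot $t$, with $u_n(0)=0$. The AoI is $h_n(t)=t-u_n(t)+1$, which is the normalization in \eqref{source}.

A policy is \emph{causal} if its decision in slot $t$ depends only on the arrivals, at all terminals, in slots up to $t$, and on independent randomness. Define
\[
\bar h_\pi=\limsup_{T\to\infty}\frac1{TN}\sum_{t=1}^T\sum_{n=1}^N\E\,h_n(t),\qquad
\bar h_{\rm opt}=\inf_{\pi\ \rm causal}\bar h_\pi .
\]
Sending the newest packet of the scheduled terminal never increases any AoI. We therefore assume one-packet buffers, in which an arrival overwrites any waiting packet.

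At the decision in slot $t$, terminal $n$ is described by three quantities:
\begin{itemize}
\item $d_n(t)=h_n(t-1)=t-u_n(t-1)$, which is known before the arrivals of slot $t$;
\item $a_n(t)$, which is $t$ minus the stamp of its latest arrival (taken to be $0$ if there has been none);
\item the \emph{gain} $g_n(t)=d_n(t)-a_n(t)$, which is zero if no packet is waiting.
\end{itemize}
A packet that arrives in slot $t$ has gain $d_n(t)$ for as long as it waits. A slot in which no new packet is delivered is called \emph{void}.

The lower bound is
\begin{equation}\label{L}
L=\frac1N\max_{c\ge0}\Big\{\sum_{n=1}^N\sqrt{\lambda_n^{-2}+2c}-c\Big\}.
\end{equation}
The choices $c=0$ and $c=N^2/2$ give $L\ge\max\{\mu,N/2\}$. From now on $c$ denotes the maximizer, and
\[
m_n=\sqrt{\lambda_n^{-2}+2c},\qquad r_n=1/m_n,\qquad b_n=m_n-1/\lambda_n .
\]
If $\sum_n\lambda_n\le1$ then $c=0$. Otherwise $c>0$ and $\sum_nr_n=1$. In both cases
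\begin{equation}\label{params}
c=\frac{b_n}{\lambda_n}+\frac{b_n^2}{2}\le\frac{N^2}{2},\qquad 0\le b_n\le\min\{N,c\lambda_n\}.
\end{equation}
Roughly, $L$ is the AoI that would result if every packet with gain above $b_n$ could be delivered on arrival and all others were dropped.

\subsection{Main Results}
The first policy groups similar terminals, admits packets from the most outdated terminals of each group, and adjusts the admission rate to the length of one common queue.

\begin{defi}[QA-ONE]
For $N<8$, queue-regulated admission with one-packet buffers (QA-ONE) is RR-ONE. For $N\ge8$, put $\delta=N^{-1/3}$, $\Delta=N^{2/3}$ and $\eta=c/(5N^2)$.

Terminals with $\lambda_n\ge1/(2N)$ are split into \emph{fast classes} according to the value of $\lceil1/(\lambda_n\Delta)\rceil$. The others are split into \emph{slow classes} according to the index $\lceil N\lambda_n/\delta\rceil$. The nominal rate $R$ of a class is the sum of its $r_n$, except that for the slow class of index $1$ it is the sum of its $\lambda_n$.

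The scheduler keeps a first-come-first-served queue of tokens, initially empty, with length $P(t)$ at the start of slot $t$. The \emph{virtual age} $v_n(t)$ is $t$ minus the last slot before $t$ in which a packet of terminal $n$ was admitted (slot $0$ if none). Slot $t$ proceeds as follows.
\begin{enumerate}
\item Put $z(t)=8\eta/(8+\eta P(t))$. A slow class has budget $\rho(t)=R$, and a fast class has budget $\rho(t)=R(1+z(t)-\delta)$.
\item List each class in order of decreasing virtual age. Assign numbers $o_n(t)$ of the form $1,\dots,1,p,0,\dots,0$, with $p\in[0,1]$, so that $\sum\lambda_no_n(t)=\rho(t)$ over the class.
\item Admit an arrival at terminal $n$ with probability $o_n(t)$, independently. Each admission adds a token of that terminal to the queue.
\item Remove the first token, if there is one, and schedule its terminal. $\hfill\square$
\end{enumerate}
\end{defi}

\begin{theorem}\label{thm_unif}
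There is an absolute constant $C$ such that, for every $N$ and all $\lambda_1,\dots,\lambda_N\in(0,1]$,
\[
L\le\bar h_{\rm opt}\le\bar h_{\sf QA}\le L+CN^{1/3}.
\]
In particular, $\bar h_{\sf QA}\le(1+2CN^{-2/3})\,\bar h_{\rm opt}$. $\hfill\square$
\end{theorem}

\begin{defi}[LI-ONE]
Let $\lambda_n=\theta/N$ for all $n$. The linear index policy with one-packet buffers (LI-ONE) schedules a terminal that maximizes
\[
I_n(t)=d_n(t)-\theta a_n(t)=g_n(t)-(\theta-1)a_n(t),
\]
with ties broken by terminal number. $\hfill\square$
\end{defi}

Let $\mathsf B$ be a two-sided standard Brownian motion with $\mathsf B(0)=0$, and let $\kappa=\E\max_{s\in\mathbb R}(\mathsf B(s)-s^2/2)$. It is known that $\kappa=0.996193\ldots$ \cite[eq.~(2.5)]{janson10}.

\begin{theorem}\label{thm_sharp}
Fix $\theta>1$ and let $\lambda_n=\theta/N$ for all $n$. Then $L=\frac N2(1+\theta^{-2})$, and as $N\to\infty$ both $\bar h_{\rm opt}$ and $\bar h_{\sf LI}$ equal
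\[
L+\kappa\Big(\frac{\theta-1}{\theta^2}\Big)^{2/3}N^{1/3}+o(N^{1/3}).
\]
Hence $N^{1/3}$ in Theorem~\ref{thm_unif} cannot be replaced by $o(N^{1/3})$, whichever causal policy is used. $\hfill\square$
\end{theorem}

\begin{coro}\label{coro_rr}
Let $\varphi=(1+\sqrt5)/2$. For every $N$ and all rates, $\bar h_{\sf RR}\le\varphi\,\bar h_{\rm opt}$. If $\lambda_n=\varphi/N$ for all $n$, then $\bar h_{\sf RR}/\bar h_{\rm opt}\to\varphi$. $\hfill\square$
\end{coro}

\begin{remark}
The lower bound in \eqref{source} also covers policies that know future arrivals, whereas ours use causality. When $\mu$ is bounded, \eqref{source} already has a bounded additive gap. The improvement in Theorem~\ref{thm_unif} is that its gap does not depend on the rates.
\end{remark}

\section{Proof of Theorem~\ref{thm_unif}: A Uniform Cube-Root Gap}\label{sec_unif}
For a given policy, write $\av X$ for the limit of $\frac1T\sum_{t\le T}\E X(t)$ along a fixed free ultrafilter, chosen so that $\av{\sum_nd_n}=N\bar h_\pi$. This average is linear and monotone, and it is unchanged by a time shift when $\E|X(t)|$ is bounded. The \emph{excess} of the policy is
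\[
\ex=N(\bar h_\pi-L).
\]
In this section $C$ denotes absolute constants that may change from line to line.

\subsection{An Exact Expression for the Excess}
Let $\psi(y)=\sum_{j\ge1}(y-j)^+$. Then $\psi(y+1)-\psi(y)=y^+$, and $(y^2-y)/2\le\psi(y)\le y^2/2$ for $y\ge0$. The potential
\[
w_n(d)=(d-b_n)/\lambda_n-\psi(b_n-d)
\]
is increasing and satisfies
\begin{equation}\label{bellman}
d+w_n(d)-w_n(d-1)=m_n+(d-b_n)^+ .
\end{equation}
A star refers to the terminal that delivers a packet in the current slot. In a void slot we put $d^*=a^*=0$ and $w^*(d^*)-w^*(a^*)=0$.

\begin{lemma}\label{lm_loss}
For every causal policy with $\bar h_\pi<\infty$,
\begin{equation}\label{identity}
\ex=\Big\langle\sum_n(d_n-b_n)^++c-w^*(d^*)+w^*(a^*)\Big\rangle .
\end{equation}
Moreover, $\ex$ is at least the average per slot of the following \emph{losses}:
\begin{itemize}
\item $c$ for each void slot;
\item $(g-b_n)^+/\lambda_n$ for each overwritten packet of terminal $n$ with gain $g$;
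\item $(b_n-g)^+/\lambda_n+\sum_{j=1}^{a}(b_n-j)^+$ for each packet of terminal $n$ with gain $g$ that is delivered after waiting $a$ slots. $\hfill\square$
\end{itemize}
\end{lemma}

The losses are nonnegative, so $\bar h_{\rm opt}\ge L$.

\subsection{Performance of QA-ONE}
For $N<8$, \eqref{source} gives $\bar h_{\sf RR}\le L+3$. Let $N\ge8$. There are at most $4N^{1/3}$ classes, and $0\le z\le\eta\le1/10$. Let $S(t)$ be the number of admissions in slot $t$, and let $J(t)$ indicate that no token is removed. Put $\nu(t)=\sum_n\lambda_no_n(t)-1$, the conditional mean of $S(t)-1$. The next two lemmas describe the classes and the queue.

\begin{lemma}\label{lm_class}
No budget exceeds the total arrival rate of its class, so QA-ONE is well defined. The nominal rates sum to at most $2$. Always $\nu\le z-\delta/4$, and $\nu\ge z/2-\delta$ if $c>0$. For each class there is $b\in[0,N]$ such that $|b_n-b|\le\Delta$ for all members, and the sum $k(t)$ of $1-o_n(t)$ over the class satisfies
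\begin{equation}\label{closed}
R\,(b-2\Delta-2Nz(t))\le k(t)\le R\,(b+3\Delta).
\end{equation}
$\hfill\square$
\end{lemma}

\begin{lemma}\label{lm_queue}
Under QA-ONE, $\av{P^2}\le C\delta^{-2}$, $\av{z^2}\le16\delta^2$ and $c\av J\le10\Delta^2$. $\hfill\square$
\end{lemma}

The cost of departing from the ideal threshold $b_n$ is
\begin{equation}\label{en}
e_n=(1-o_n)(v_n-b_n)^++o_n\big[(b_n-v_n)^++\lambda_n\psi(b_n-v_n)\big].
\end{equation}

\begin{lemma}\label{lm_thr}
For a class of nominal rate $R$, the sum of $\av{e_n}$ over the class is at most $C(R\Delta^2+N)$. $\hfill\square$
\end{lemma}

Summing over the classes gives $\sum_n\av{e_n}\le CN^{4/3}$.

We first bound the virtual ages. Given the past, $v_n(t+1)-1$ equals $0$ with probability $\lambda_no_n(t)$ and equals $v_n(t)$ otherwise. By \eqref{bellman},
\[
v_n(t)+\E\big[w_n(v_n(t+1)-1)-w_n(v_n(t)-1)\mid\text{past}\big]=m_n+e_n(t)+\lambda_no_n(t)w_n(0).
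\]
The potential is bounded below by $w_n(0)$, and $w_n(0)\le\min\{0,N/2-c\}$ by \eqref{params}. Averaging therefore gives $\av{v_n}\le m_n+\av{e_n}$. Since $1-\av J\le\av S\le2$, it also gives
\begin{equation}\label{virtual}
\sum_n\av{v_n}\le NL+\sum_n\av{e_n}+c\av J+N\le NL+CN^{4/3}.
\end{equation}

It remains to account for waiting. Give each token a size equal to the virtual age of its terminal at admission. Then $d_n(t)-v_n(t)$ is at most the total size of the tokens of terminal $n$ that are queued at the start of slot $t$. A token created in slot $t$ waits at most $P(t)$ slots plus the number of other admissions in that slot, and this number has conditional mean at most $2$. Hence
\begin{equation}\label{real}
N\bar h_{\sf QA}\le\sum_n\av{v_n}+\Big\langle(P+2)\sum_n\lambda_no_nv_n\Big\rangle .
\end{equation}
An admission at virtual age $v$ ends a run of virtual ages $1,\dots,v$, so $\av{\lambda_no_nv_n^2}\le2\av{v_n}$. Put $\omega_n=\min\{\lambda_n,1/N\}$. Then $\omega_nm_n\le2$ and $\sum_n\lambda_no_n/\omega_n\le3N$. Since $v_n(P+2)\le\omega_nv_n^2/\delta+\delta(P+2)^2/\omega_n$, the last term of \eqref{real} is at most
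\[
\frac2\delta\sum_n\omega_n\big(m_n+\av{e_n}\big)+3N\delta\av{(P+2)^2}\le CN^{4/3}.
\]
Together with \eqref{virtual}, this proves Theorem~\ref{thm_unif}.

\section{Proof of Theorem~\ref{thm_sharp}: Second-Order Optimality}\label{sec_sharp}
Here constants may depend on $\theta$, and $N$ is large. Put
\[
\lambda=\frac\theta N,\qquad b=N-\frac1\lambda,\qquad\beta=\lambda b=\theta-1,\qquad\gamma=\lambda\beta,\qquad x=\lceil N^{0.7}\rceil .
\]
We have $m_n=N$, $b_n=b$ and $c=(N^2-\lambda^{-2})/2$, which gives the stated value of $L$. Since $b\gamma^{-1/3}=((\theta-1)/\theta^2)^{2/3}N^{4/3}$, we must show that the least excess and the excess of LI-ONE are both $(\kappa+o(1))b\gamma^{-1/3}$.

\subsection{A Random Walk Common to All Policies}
Let $G_t(y)=\#\{n:d_n(t)>y\}$. For $t>y\ge0$, a terminal with $d_n(t)\le y$ has delivered a packet in the last $\lfloor y\rfloor$ slots. Therefore
\begin{equation}\label{count}
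D_t(y):=G_t(y)-(N-\lfloor y\rfloor)\ge0 .
\end{equation}
A policy with small excess must keep this inequality nearly tight.

\begin{lemma}\label{lm_profile}
Fix $K\ge1$. For every causal policy with finite AoI and all $0\le y\le b+Kx$, we have $\av{D(y)}\le C_K(\ex+x^2)/N$. $\hfill\square$
\end{lemma}

Relative to a slot $t$, let $H_j$ be the number of packets that arrive in slot $t+j$ with gain above $b-\beta j$. For a sequence $\xi=(\xi_j)$, define
\[
W_k(\xi)=\max_{0\le i\le k}\max\Big\{\sum_{j=1-i}^{0}(\xi_j-1),\ \sum_{j=1}^{i}(1-\xi_j)\Big\}.
\]
For $\xi=H$, the first sum is a surplus of valuable packets up to slot $t$, and the second is a shortage after it. By Lemma~\ref{lm_profile}, the mean of $H_j$ is close to $1+\gamma j$ under any good policy. This is the source of the parabolic drift.

\begin{lemma}\label{lm_walk}
Fix an integer $K\ge1$. Uniformly over causal policies with finite AoI,
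\[
b\av{W_{Kx}(H)}=\kappa b\gamma^{-1/3}+o(N^{4/3}+\ex).
\]
$\hfill\square$
\end{lemma}

It now suffices to compare $\ex$ with $b\av{W_{Kx}(H)}$, from below for every policy and from above for LI-ONE.

\subsection{Converse}
Take a causal policy with finite AoI, and let $x'=\lceil N^{0.8}\rceil$. Define three counts.
\begin{itemize}
\item $U(t)$ counts the packets with stamp $s\in(t-x',t]$, not delivered by the end of slot $t$, that are either delivered later or have gain above $b+\beta(t-s)$.
\item $V(t)$ counts the packets with stamp $s>t$ and gain at most $b-\beta(s-t)$ that are eventually delivered.
\item $X(t)$ counts the \emph{bad} slots in $(t,t+x]$. A slot is bad if it is void or has $a^*\ge x'$.
\end{itemize}
Let $i\le x$. At most $i$ of the packets counted by $H_{1-i},\dots,H_0$ are delivered by the end of slot $t$, and the rest are counted by $U(t)$. Also, each slot in $(t,t+i]$ is bad or delivers a packet counted by $U(t)$, by $V(t)$, or by one of $H_1,\dots,H_i$. Thus, on every sample path,
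\begin{equation}\label{path}
W_x(H)\le U(t)+V(t)+X(t).
\end{equation}

An overwritten packet with gain $g$ contributes at most $1+(g-b)^+/\beta$ to $\sum_t(U(t)+V(t))$. A packet delivered after waiting $a$ slots contributes at most $\min\{a,x'\}+(b-g)^+/\beta$. Because $\beta=\lambda b$, each contribution is at most one plus the packet's loss in Lemma~\ref{lm_loss} divided by $b-x'$. Packets that are neither delivered nor overwritten by time $T$ contribute to $\sum_{t\le T}$ an amount that is bounded in $T$. Packets arrive at rate $\theta$, so
\[
\av{U+V}\le\theta+\frac{\ex}{b-x'} .
\]
A bad slot has loss at least $x'(b-x')$, so $\av X\le x\ex/(x'(b-x'))$. Now \eqref{path} gives $b\av{W_x(H)}\le(1+o(1))\ex+\theta b$. By Lemma~\ref{lm_walk}, $\ex\ge(\kappa-o(1))b\gamma^{-1/3}$, uniformly over policies.

\subsection{Achievability}
Under LI-ONE, let $I^*(t)=\max_nI_n(t)$. An arrival sets the index to $d_n(t)$. The index of a waiting packet falls by $\beta$ per slot, and a terminal without a packet has a negative index.

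For $y>0$, let $Q_t(y)$ be the number of terminals that have index above $y$ in slot $t$ and are not scheduled. Let $A_t(y)$ be the number of arrivals in slot $t$ at terminals that have $d_n(t)>y$ and are not counted in $Q_{t-1}(y+\beta)$. Then
\begin{align}
Q_t(y)&=\big(Q_{t-1}(y+\beta)+A_t(y)-1\big)^+\nonumber\\
&=Q_{t-1}(y+\beta)+A_t(y)-\one\{I^*(t)>y\}.\label{lindley}
\end{align}
Given the past, $A_t(y)$ is binomial with mean
\begin{equation}\label{alpha}
\alpha_t(y)=\lambda\big(G_t(y)-Q_{t-1}(y+\beta)\big)\le\theta .
\end{equation}
So there is a single-server queue along each line of slope $-\beta$ in the $(t,y)$ plane. Put $\Psi_t=\int_b^\infty Q_t(y)\,dy$. The following lemma supplies the stability of these queues.

\begin{lemma}\label{lm_reg}
Under LI-ONE, for all $t$ and all integers $y\ge0$,
\begin{equation}\label{tail}
\Pr\{\max\nolimits_nd_n(t)>2y\}\le2Ne^{-y/(2N)} .
\end{equation}
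Moreover, there are an integer constant $K$ and an integer $1\le j_0\le Kx$ for which the following hold with $y_0=b-\beta j_0$, outside an event whose probability decays faster than every power of $N$, uniformly in $t>2N^3$:
\begin{enumerate}
\item[(a)] $I^*(t)>y_0$ and $Q_t(y_0)\le C\lambda x^2$;
\item[(b)] $Q_t(b)=\max_{0\le k\le Kx}\sum_{i=0}^{k-1}(A_{t-i}(b+\beta i)-1)$;
\item[(c)] $\Psi_t\le N^{1.31}$. $\hfill\square$
\end{enumerate}
\end{lemma}

By \eqref{tail}, LI-ONE has finite AoI, and each moment of $I^*(t)$ and $\Psi_t$ is bounded by a power of $N$, uniformly in $t$. The exceptional event therefore contributes $o(1)$ to the expectations below.

Integrate \eqref{lindley} over $y>b$ and average. Since $\int_b^\infty G_t(y)\,dy=\sum_n(d_n(t)-b)^+$, we obtain
\begin{equation}\label{balance}
\lambda\Big\langle\sum_n(d_n-b)^+\Big\rangle-\av{(I^*-b)^+}\le\beta\av{Q(b)}+\lambda\av\Psi .
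\end{equation}
Let $d,a,g$ belong to the scheduled terminal, so that $d=a$ in a void slot. Using $\psi(b-a)\ge\psi(b)-ba$ and $I^*\le d$,
\begin{align*}
w(d)-w(a)-c&=\frac{g-b}\lambda+\psi(b-a)-\frac{b^2}2-\psi(b-d)\\
&\ge\frac{I^*-b}\lambda-\frac b2-\frac{((b-I^*)^+)^2}2 .
\end{align*}
Put $\Lambda=\av{Q(b)+(b-I^*)^+/\beta}$. Substituting the last inequality and \eqref{balance} into \eqref{identity} gives
\begin{equation}\label{upper}
\ex\le b\Lambda+\av\Psi+\frac b2+\frac12\av{((b-I^*)^+)^2}\le(b+Cx)\Lambda+o(N^{4/3}),
\end{equation}
where the second step uses (a) and (c).

When $I^*>y_0$, we have $(b-I^*)^+/\beta\le1+\sum_{j=1}^{j_0}\one\{I^*\le b-\beta j\}$. Shifting the $j$-th term by $j$ slots shows that
\[
\Lambda\le2+\Big\langle Q_t(b)+\sum_{j=1}^{j_0}\one\{I^*(t+j)\le b-\beta j\}\Big\rangle .
\]
Put $\xi_j=A_{t+j}(b-\beta j)$. By \eqref{lindley}, the sum counts the idle slots of a queue with initial length $Q_t(b)$ and arrivals $\xi_1,\dots,\xi_{j_0}$. The quantity being averaged is therefore
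\[
\max\Big\{Q_t(b),\ \max_{i\le j_0}\sum_{j=1}^i(1-\xi_j)\Big\}.
\]
Since $\xi_j\le H_j$, on the event (b) this is at most $W_{Kx}(H)+\sum_{j=1}^{j_0}(H_j-\xi_j)$. By \eqref{alpha} and (a), $\E(H_j-\xi_j)\le\lambda\E Q_{t+j-1}(y_0)\le C\lambda^2x^2$. Hence
\[
\Lambda\le\av{W_{Kx}(H)}+O(N^{0.1}).
\]
Now \eqref{upper} and Lemma~\ref{lm_walk} give $\ex\le\kappa b\gamma^{-1/3}+o(N^{4/3}+\ex)$. As $\ex$ is finite, Theorem~\ref{thm_sharp} follows.

\section{Proof of Corollary~\ref{coro_rr}: The Worst Case of RR-ONE}\label{sec_rr}
The function $y\mapsto\sqrt{y^2+2c'}$ is convex, so \eqref{L} gives $L\ge\sqrt{\mu^2+2c'}-c'/N$ for every $c'\ge0$. If $\mu\ge N$, then $\bar h_{\sf RR}\le\frac32\mu\le\frac32L$. If $\mu=pN$ with $p<1$, the choice $c'=(N^2-\mu^2)/2$ gives $L\ge N(1+p^2)/2$. Hence
\[
\frac{\bar h_{\sf RR}}{\bar h_{\rm opt}}\le\frac{1+2p}{1+p^2}\le\varphi ,
\]
with equality in the last step at $p=1/\varphi$. For $\lambda_n=\varphi/N$, the first step is asymptotically an equality by Theorem~\ref{thm_sharp}.

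\section{Conclusions and Discussions}\label{sec_cl}
For Bernoulli arrivals and one error-free channel, the minimum causal AoI lies within $O(N^{1/3})$ slots of the bound $L$, whatever the rates. For equal rates with fixed total load $\theta>1$, the gap has exactly this order, and a linear index attains its leading constant. At $\theta=2$, for example, \eqref{source} places the optimum between about $N/2$ and $N$, while Theorem~\ref{thm_sharp} gives $\frac58N+(0.395\ldots+o(1))N^{1/3}$.

Both new policies require the scheduler to learn of arrivals as they occur, and this signalling is not charged. RR-ONE needs no such information, and Corollary~\ref{coro_rr} gives the exact worst-case price it pays. We have not determined the second-order term for unequal rates or for $\theta\le1$, nor how closely a decentralized protocol can approach $L$.

\appendices
\section{Proof of Lemmas}

\begin{IEEEproof}[Proof of Lemma~\ref{lm_loss}]
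Since $d_n$ grows by at most one per slot, $d_n(T)^2\le2\sum_{t\le T}d_n(t)$. Thus $\E d_n(T)=O(\sqrt T)$. Let $\Phi(t)=\sum_nw_n(h_n(t)-1)$, so that $\E\Phi(T)=o(T)$. The value $h_n(t)-1$ is $a_n(t)$ for the delivering terminal and $d_n(t)$ for the others. By \eqref{bellman},
\[
\sum_nd_n(t)+\Phi(t)-\Phi(t-1)=\sum_nm_n+\sum_n(d_n(t)-b_n)^+-w^*(d^*)+w^*(a^*).
\]
Averaging and using $NL=\sum_nm_n-c$ proves \eqref{identity}.

By causality, $d_n(t)$ is independent of the arrivals in slot $t$. So the first term of \eqref{identity} is the average of a charge $(g-b_n)^+/\lambda_n$ on each arriving packet. Collect this charge when the packet is overwritten or delivered. The amount uncollected at time $T$ has mean $o(T)$. Void slots and overwritten packets then contribute the stated losses. By \eqref{params}, a delivered packet contributes
\[
\frac{(g-b_n)^+}{\lambda_n}+c-w_n(g+a)+w_n(a)=\frac{(b_n-g)^+}{\lambda_n}+\frac{b_n^2}2-\psi(b_n-a)+\psi(b_n-g-a).
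\]
Finally, $b_n^2/2-\psi(b_n-a)\ge\psi(b_n)-\psi(b_n-a)=\sum_{j=1}^a(b_n-j)^+$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lm_class}]
Always $r_n\le\lambda_n$. For a fast terminal, $\lambda_n/r_n=\sqrt{1+2c\lambda_n^2}\ge\sqrt{1+5\eta/2}\ge1+\eta$. So the budgets are feasible.

In the slow class of index $j$, \eqref{params} gives $b_n\le j\Delta/2$. Also $\lambda_n-r_n=\lambda_nr_nb_n$. Hence the nominal rate of the slow class of index $1$ exceeds the sum of its $r_n$ by some $\varepsilon\le N(\delta/N)^2\Delta/2\le\delta/8$, and the nominal rates sum to at most $2$.

Let $R_F$ and $R_S\le1/2$ be the total nominal rates of the fast and slow classes. If $c>0$, then $R_F\in[1/2,1]$ and $\nu=R_F(z-\delta)+\varepsilon$, which gives both bounds on $\nu$. If $c=0$, then $z=0$ and $R_F\le1-R_S$, so $\nu\le-\delta(1-R_S)\le-\delta/2$.

In a fast class, let $\lambda,m,b$ be the parameters of a member with the largest rate. Then $1/\lambda_n-1/\lambda$ and $m_n-m$ both lie in $[0,\Delta]$, so $|b_n-b|\le\Delta$. The size of the class is $\sum r_nm_n\in[Rm,R(m+\Delta)]$, and $\sum o_n\in[\rho/\lambda,\rho(1/\lambda+\Delta)]$. Subtracting and using $1/\lambda\le2N$ gives \eqref{closed}.

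In the slow class of index $1$ we have $k=0$, and $b=0$ works. In a slow class of index $j\ge2$, let $b$ be the threshold of any member. For fixed $c$, the derivative of $b_n$ with respect to $\lambda_n$ is $(\lambda_nm_n-1)/(\lambda_n^3m_n)\in[0,c]$. So $|b_n-b|\le c\delta/N\le\Delta$. The budget gives $\sum(1-o_n)\lambda_n=\sum\lambda_nr_nb_n$. The ratio of any two rates in the class differs from $1$ by at most $1/(j-1)$. Therefore
\[
\Big|k-\sum r_nb_n\Big|\le\frac{Rj\Delta}{2(j-1)}\le R\Delta ,
\]
and \eqref{closed} follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lm_queue}]
The next queue length is $P'=P+S-1+J$, where $J=\one\{P=S=0\}$. Given the past, $S$ is a sum of independent Bernoulli variables with total mean at most $1.1$. Since $zP\le8$,
\[
\E[P'^3-P^3\mid\text{past}]\le3P^2\nu+C(P+1)\le-\tfrac34\delta P^2+C(P+1)\le-\tfrac12\delta P^2+C/\delta .
\]
This gives $\av{P^2}\le C\delta^{-2}$.

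The other claims are trivial if $c=0$. Let $c>0$ and $p=P+8/\eta=8/z\ge80$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
\[
\log(p+S-1+J)-\log p\ge\frac{S-1}p-\frac{(S-1)^2}{p^2}+\frac{\eta J}8 .
\]
The conditional mean of $(S-1)^2$ is at most $2$, and $\nu\ge z/2-\delta$. Multiply by $8$ and average, noting that $\E\log p(T)=O(\log T)$. This gives
\[
\tfrac14\av{z^2}+\eta\av J\le\delta\av z\le\tfrac18\av{z^2}+2\delta^2 .
\]
Both claims follow, since $c=5N^2\eta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lm_thr}]
All sums and counts are over the class. We treat the two terms of \eqref{en} separately.

\emph{First term.} Let $k_t(y)$ be the sum of $1-o_n(t)$ over members with $v_n(t)>y$. The first terms add up to at most $\sum_yk_t(y)$, where $y$ runs over the integers from $\lfloor(b-\Delta)^+\rfloor$ to $t-1$. Put $\bar k=R(b+3\Delta)$ and $R'=R(1-\delta)$.

Fix $y$. For $t-y\le s\le t$, let $O_s$ be the set of members with no admission in slots $t-y,\dots,s-1$. These members come first in the list of slot $s$. Let $Y$ be the number of members outside $O_t$. It is the sum over $t-y\le s<t$ of the number of admissions from $O_s$ in slot $s$. Let $\bar Y$ be the sum of the conditional means of these numbers.

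Suppose $k_t(y)>0$. Then every member outside $O_t$ has $o_n(t)=0$, so $k_t(y)=k(t)-Y$. Also the total arrival rate of $O_t$, and hence that of each $O_s$, exceeds $R'$. All budgets are at least $R'$, so $\bar Y\ge R'y$. In all cases, therefore,
\begin{equation}\label{kty}
k_t(y)\le(\bar k-Y)^+\one\{\bar Y\ge R'y\}.
\end{equation}

At most $C\Delta$ of our values of $y$ have $R'y<\bar k$. For these, $\bar k-R'y\le CR\Delta$ and $\E(Y-\bar Y)^2\le2Ry\le CRN$. Their total expected contribution is at most $C\Delta(R\Delta+\sqrt{RN})\le C(R\Delta^2+N)$.

For the other values write $R'y=\bar k+\zeta$ with $\zeta\ge0$, and let $\sigma=\min\{1,\bar k^{-1/2}\}$. Then $(\bar k-Y)^+\le\sigma\bar ke^{\sigma(\bar k-Y)}$. Conditioning slot by slot gives $\E\exp(-\sigma Y+(1-e^{-\sigma})\bar Y)\le1$. Since $1-e^{-\sigma}\ge\sigma-\sigma^2/2$, \eqref{kty} yields
\[
\E k_t(y)\le\sigma\bar k\,e^{\sigma^2\bar k/2-\sigma\zeta/2}\le2\sigma\bar k\,e^{-\sigma\zeta/2}.
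\]
The values of $\zeta$ are spaced by $R'\in[R/2,2]$, so these terms sum to at most $C\bar k/R\le CN$.

\emph{Second term.} Let $t>2N$. For integers $y\le2N$, the number of members with $v_n(t)\le y$ is at most the number of admissions in the last $y$ slots. Let $M$ be the largest absolute difference, over such $y$, between that number of admissions and the sum of the corresponding budgets. Doob's inequality gives $\E M^2\le CRN$. Put
\[
\Gamma=3\Delta+2Nz(t)+\sum_{s=t-2N}^{t-1}z(s)+M/R .
\]
The members with $v_n(t)\le y$ come last in the list. By \eqref{closed}, their $o_n(t)$ sum to at most $R(y-b-\Delta+\Gamma)^+$.

Only members with $v_n<b+\Delta$ and $o_n>0$ contribute to the second term. Taking $y=v_n$ shows that each of them has $b_n-v_n\le\Gamma$. Taking $y=\lfloor b+\Delta\rfloor$ shows that their $o_n$ sum to at most $R\Gamma$. As $\sum\lambda_no_n\le2R$, the second terms add up to at most $2R\Gamma^2$. By Lemma~\ref{lm_queue} and the Cauchy--Schwarz inequality, $\av{\Gamma^2}\le C(\Delta^2+N/R)$.
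\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lm_profile}]
We may take $y$ to be an integer. In slot $t$, the bounded quantity $\sum_n\min\{h_n(t)-1,y\}$ changes by $N-G_t(y)-\min\{d^*,y\}+\min\{a^*,y\}$. Hence
\[
\av{N-G(y)}=\av{\min\{d^*,y\}-\min\{a^*,y\}}.
\]
Taking differences in $y$ shows that $\av{\#\{n:d_n=y\}}\le1$. So packets with any one given gain arrive at rate at most $\lambda$. The same identity gives
\[
\av{D(y)}=\av{(y-d^*)^++\min\{a^*,y\}}.
\]
We compare the right side with the losses in Lemma~\ref{lm_loss}. A void slot contributes $y\le Cc/N$. For a delivered packet, $\min\{a,y\}\le\frac CN\sum_{j=1}^a(b-j)^+$, as one sees by separating the cases $a\le b/2$ and $a>b/2$. Also
\[
(y-d)^+\le(K+1)(b-g)^++Kx\,\one\{b-x<g\le b+Kx\}.
\]
The last term has average at most $C_K\lambda x^2$. The other terms are at most $C_K/N$ times the loss.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lm_walk}]
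Let $t>2N$ and $|j|\le Kx$. Let $B_j$ be the number of arrivals in slot $t+j$ at the $N-\lfloor b-\beta j\rfloor$ terminals with the largest $d_n(t+j)$, with ties broken by terminal number. This set has deterministic size and is known before the arrivals of that slot. So the $B_j$ are independent binomial variables whose laws depend on neither $t$ nor the policy.

By \eqref{count}, $B_j\le H_j$ and $\E(H_j-B_j)=\lambda\E D_{t+j}(b-\beta j)$. The map $W_{Kx}$ is $1$-Lipschitz in the $\ell^1$ norm, so Lemma~\ref{lm_profile} gives
\[
b\,\big|\av{W_{Kx}(H)}-\E W_{Kx}(B)\big|\le C_Kx(\ex+x^2)/N=o(\ex+N^{4/3}).
\]

It remains to show that $\gamma^{1/3}\E W_{Kx}(B)\to\kappa$. Uniformly in $j$, the variable $B_j$ has mean $1+\gamma j+O(1/N)$, variance $1+o(1)$ and bounded fourth moment. The two sums in $W_{Kx}(B)$ thus equal $S_i^\pm-\gamma i^2/2+o(1)$, where $S^+$ and $S^-$ are independent centered walks with independent increments.

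Fix $T>0$ and restrict to $i\le T\gamma^{-2/3}$, which is $o(x)$. By Donsker's theorem for triangular arrays, $\gamma^{1/3}$ times the restricted maximum converges in law to $\max_{|s|\le T}(\mathsf B(s)-s^2/2)$. Doob's inequality bounds its second moment, so the means converge too. For the remaining indices, Doob's inequality gives
\[
\E\max_{k<i\le\min\{2k,Kx\}}\big(S_i^\pm-\gamma i^2/2\big)^+\le\frac{Ck}{\gamma k^2}.
\]
The sum of these bounds over $k=2^pT\gamma^{-2/3}$, $p\ge0$, is at most $C\gamma^{-1/3}/T$. Let $N\to\infty$ and then $T\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lm_reg}]
For slots $r\ge p$, let $O_r(p)=\{n:u_n(r-1)<p\}$. This set shrinks as $r$ grows and has size $G_r(r-p)$. Terminals outside it have index at most $r-p$ in slot $r$. We will repeatedly use the following observation.
\begin{quote}
$(\ast)$ If $I^*(r)>r-p$, then a member of $O_r(p)$ delivers a packet in slot $r$, and it leaves the set unless that packet has stamp below $p$. In particular, this happens whenever some member has an arrival in slot $r$.
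\end{quote}

To prove \eqref{tail}, we may assume $p=t-2y\ge1$. With probability at least $1-Ne^{-y/N}$, every terminal has an arrival in slots $p,\dots,p+y-1$. After that, by $(\ast)$, a set $O_r(p)$ of size $k$ loses a member in slot $r$ with probability at least $1-(1-\lambda)^k\ge k/(2N)$. Its expected size after $y$ more slots is at most $Ne^{-y/(2N)}$. This proves \eqref{tail}.

Now let $\ell=\log^2N$. A \emph{level} is a point of $(b+\beta\mathbb Z)\cap(0,N^2]$. We work on the event that the following hold for all slots and intervals within $[t-N^3,t]$.
\begin{enumerate}
\item[(E1)] $\max_nd_n(s)\le N\ell$.
\item[(E2)] For each level $y$, $\big|\sum_{i=0}^{k-1}(A_{s-i}-\alpha_{s-i})(y+\beta i)\big|\le\ell\sqrt k$.
\item[(E3)] For each $p$ and any $k$ consecutive slots $r\ge p$, the number of these slots with an arrival in $O_r(p)$ is within $\ell\sqrt k$ of the sum of the conditional probabilities.
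\end{enumerate}
Each centered increment $Z$ in (E2) or (E3) satisfies $\E[e^{\sigma Z}\mid\text{past}]\le e^{\theta\sigma^2}$ for $|\sigma|\le1$. Taking $\sigma=\pm k^{-1/2}$ bounds each failure probability by $2e^{\theta-\ell}$. There are polynomially many conditions, and \eqref{tail} handles (E1). So the event fails with probability smaller than every power of $N$.

The rest of the proof is deterministic. Each step looks back at most $N^2$ slots, and steps are applied $O(\log N)$ times, so all slots used lie in the window. Note that $\ell\sqrt x$ and $\ell^2/(\lambda x)$ are both $o(\lambda x^2)$.

\emph{Step 1: the scheduled index is large.} Fix an integer $C_1>2\theta$. We claim that
\begin{equation}\label{supply}
y>C_1x\ \text{ and }\ G_s(y)\ge1/\lambda+2x\quad\Longrightarrow\quad I^*(s)>y-C_1x .
\end{equation}
Let $y'$ be the largest level not above $y-\theta x$, so that $y'>y-C_1x$. Suppose $I^*(s)\le y'$. Then $Q_s(y')=0$, and \eqref{lindley} gives $Q_{s-i}(y'+\beta i)\le i$ and $\sum_{i<x}A_{s-i}(y'+\beta i)\le x$.

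On the other hand, for $0\le i<x$ we have $y'+\beta i\le y-i$ and $G_{s-i}(y-i)\ge G_s(y)$. By \eqref{alpha}, $\alpha_{s-i}(y'+\beta i)\ge1+\lambda x$. By (E2), the same sum is at least $x+\lambda x^2-\ell\sqrt x>x$. This contradiction proves \eqref{supply}.

Let $y_0=b-\beta j_0$ be the largest level not above $b-(C_1+2)x$. By \eqref{count}, the claim applies with $y=b-2x$. So $I^*(s)>y_0$ throughout.

Put $q_s=Q_s(y_0)$. A packet with stamp below $p$ that is delivered in a slot of $[p,t]$ was left waiting in slot $p-1$ with index above $y_0$. So for each $p$, the exception in $(\ast)$ occurs at most $q_{p-1}$ times.

\emph{Step 2: a bound on the backlog gives a bound on the ages.} Suppose $q_r\le q$ for $s-N\ell\le r<s$. Let $y>C_1x$ be an integer with $G_s(y)\ge1/\lambda+2x$. By (E1), $y<N\ell$. Put $p=s-y+C_1x$.

For $p<r<s$ we have $G_r(y-s+r)\ge G_s(y)$, so \eqref{supply} gives $I^*(r)>r-p$. By $(\ast)$, at least $s-p-1-q$ terminals lie outside $O_s(p)$. They all have $d_n(s)\le y$, so $G_s(y)\le N-y+C_1x+1+q$. Since $N=1/\lambda+b$, there is a constant $C_2$ such that
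\begin{equation}\label{ages}
G_s(y)\le1/\lambda+C_2x+\big(q-(y-y_0)\big)^+\qquad\text{for all real }y\ge y_0 .
\end{equation}

\emph{Step 3: the backlog contracts.} For $\tau>0$, let $k\ge0$ be least with $Q_{s-k}(y_0+\beta k)\le\tau$. By (E1), $k\le CN\ell$, so $\ell\sqrt k=o(x)$. The queue along this line exceeds $\tau$ in slots $s-k+1,\dots,s$. Hence \eqref{lindley}, \eqref{alpha} and (E2) give
\[
q_s\le\tau+x+\sum_{i=0}^{k-2}\big[\lambda\big(G_{s-i}(y_0+\beta i)-\tau\big)-1\big].
\]
With $\tau=b$, every summand is nonpositive because $G\le N$. Thus $q_s\le4b/3$ without any further assumption.

Next suppose that $q_r\le q\le4b/3$ during the preceding $N^2$ slots, and take $\tau=C_2x$. By \eqref{ages}, for a constant $C_3$,
\[
q_s\le(C_2+1)x+\lambda\sum_{i\ge0}(q-\beta i)^+\le C_3x+\frac{q^2}{2b}\le C_3x+\frac23q .
\]
After $O(\log N)$ iterations we obtain $q_s\le4C_3x$. With \eqref{ages}, this gives a constant $C_4$ such that, for $t-N^3/2\le s\le t$,
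\begin{equation}\label{coarse}
q_s\le C_4x,\qquad G_s(y_0)\le1/\lambda+C_4x .
\end{equation}

\emph{Step 4: high levels are underloaded.} Let $k=C_5x$ for a large integer constant $C_5$, and let $p=s-k-\lceil b\rceil$. By \eqref{coarse}, $|O_{s-k}(p)|\le1/\lambda+C_4x$.

Suppose $|O_s(p)|>1/\lambda-x$. Then in each slot $r=s-k,\dots,s-1$, the conditional probability of an arrival in $O_r(p)$ is at least $1/2$. By (E3) and $(\ast)$, at least $k/2-\ell\sqrt k-C_4x$ members leave. This exceeds $(C_4+1)x$ when $C_5$ is large, a contradiction. Thus $G_s(y_1)\le1/\lambda-x$, where $y_1$ is the least level that is at least $\lceil b\rceil+C_5x$.

\emph{Step 5: conclusion.} We now know that $\alpha_s(y)\le1+C_4\lambda x$ for $y\ge y_0$, and that $\alpha_s(y)\le1-\lambda x$ for $y\ge y_1$. Let $y\in[y_0,y_1]$ be a level. Iterate \eqref{lindley} backwards until the line passes height $N\ell$, where the queue is empty. This gives
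\[
Q_t(y)=\max_{0\le k\le CN\ell}\ \sum_{i=0}^{k-1}\big(A_{t-i}(y+\beta i)-1\big).
\]
By (E2), the $k$-th sum is at most
\[
C\lambda x(y_1-y)-\lambda xk+\ell\sqrt k\le C\lambda x(y_1-y)+\frac{\ell^2}{4\lambda x}.
\]
Taking $y=y_0$ completes (a). For $y=b$, the left side is negative when $k>Kx$ and $K$ is large, which proves (b). For $y=y_1$ we get $Q_t(y_1)\le\ell^2/(\lambda x)$. Therefore
\[
\Psi_t\le(y_1-b)Q_t(y_0)+N\ell\,Q_t(y_1)=O(N^{1.1}+N^{1.3}\ell^3),
\]
which proves (c).
\end{IEEEproof}

\end{document}
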